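\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dout}{\Delta_{\rm out}}
\newcommand{\dprop}{\Delta_{\rm prop}}

\title{Double robustness in the inconsistency regime:\\
Unknown links and unknown covariate distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating a population mean from outcomes that are missing at random, when the number $p$ of covariates is so large relative to the sample size $n$ that neither nuisance function can be learned. Celentano and Wainwright proved that consistency is possible for Gaussian covariates with known covariance, a linear outcome model, and a generalized linear propensity model with known link. We show that much less is needed. A single estimator, with no tuning parameters and nearly linear running time, is uniformly consistent for an unknown sub-Gaussian covariate distribution as soon as \emph{one} of the two nuisance functions is a single-index function with an \emph{unknown} monotone Lipschitz link. The other is subject only to a moment condition. The guarantee holds at every ratio $p/n$, and more generally whenever $p\le n^{1+o(1)}$. It is sharp in three respects: no larger range of dimensions is possible, every non-monotone link makes consistency fail at some finite ratio, and at $p=n^{1+1/L}$ the limiting minimax risk lies between two negative powers of $\log L$.
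\end{abstract}

\section{Introduction}

A low-dimensional target can sometimes be estimated well even though the nuisance functions that identify it cannot. We study this phenomenon for data missing at random. We observe $n$ independent copies of $(ay,a,x)$, where $y$ is an outcome, $a\in\{0,1\}$ records whether it is seen, and $x\in\R^p$ is a covariate vector. The variables $y$ and $a$ are independent given $x$. The target is $\mu_y=\E[y]$, and the nuisance functions are
\[
\mu(x)=\E[y\mid x],\qquad \pi(x)=\PP(a=1\mid x).
\]
In fixed dimension, augmented inverse probability weighting (AIPW) is \emph{doubly robust}: it is consistent when a working model for either function is correct~\cite{BR}. The reason is that the correctly modelled function is then estimated consistently.

\subsection{Double robustness in the inconsistency regime}

This reason is no longer available when $p$ is proportional to $n$ and the coefficients are dense. Celentano and Wainwright~\cite{CW} call this the \emph{inconsistency regime}. Their main result \cite[Theorem~1]{CW} gives a consistent estimator of $\mu_y$ for $p\asymp n$, including $p>n$, when all of the following hold: $x$ is Gaussian, its covariance is known, $\mu$ is linear, and $\pi$ is a generalized linear model with a known increasing link. They ask whether the first two conditions can be relaxed. Their simulations also show that AIPW loses its protection against a misspecified outcome model.

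We remove all four conditions together and recover double robustness.
\begin{itemize}
\item Theorem~\ref{thm:main} gives an estimator that is uniformly consistent when \emph{either} $\mu$ \emph{or} $\pi$ has the form $g(\ip{\theta}{x})$, with $g$ monotone and Lipschitz and $\|\theta\|$ bounded. It is not told which one, and it knows neither $g$ nor the law of $x$, which need only be sub-Gaussian. The dimension may be as large as $n^{1+o(1)}$.
\item Theorem~\ref{thm:dim} shows that this range of dimensions is exact, and that the dependence of our bound on $\log n/\log(2+p/n)$ is right up to a power.
\item Theorem~\ref{thm:link} shows that monotonicity is necessary, even for a known link.
\end{itemize}
The rate in this generality is slow, and no polynomial rate is possible. The robustness nevertheless has no first-order cost in smaller models where root-$n$ estimation is feasible (Corollary~\ref{cor:free}).

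\subsection{Related literature}

When least squares is feasible, outcome regression and AIPW were analyzed under proportional asymptotics in \cite{Y,JMSS}. The closest successor of \cite{CW} is the work of Chen, Liu and Mukherjee~\cite{CLM}. They obtain root-$n$ consistent, asymptotically normal estimators for Gaussian covariates with known covariance, when both nuisance functions are generalized linear models with known links. They also treat linear transforms of independent coordinates, under conditions on the coefficients, and give results for Gaussian designs with unknown covariance.

For $p>n$ and unknown covariance, Kong and Valiant~\cite{KV} estimate explained variance by expanding an inverse covariance in powers and estimating each power without bias. They also treat logistic regression with Gaussian covariates. Verzelen and Gassiat~\cite{VG} show that signal strength cannot be estimated with unknown covariance once $p\ge n^{1+c}$. Lu~\cite{Lu} finds the minimax rate for a linear functional in the linear model, and Hong, Li and Pan~\cite{HLP} estimate quadratic forms of a precision matrix. Higher-order influence functions \cite{RLTV,LLGL} rest on similar expansions. We are not aware of an earlier result at all ratios $p/n$ that allows an unknown link and an unknown non-Gaussian design, and leaves one nuisance function unmodelled.

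Several of our tools are borrowed. The statistics in \cite{KV,RLTV} are indexed by paths, and ours extend them to trees. Tree expansions of first-order iterations are familiar from message passing~\cite{BLM}. The iteration in our approximation argument is a population version of the GLMtron of Kakade, Kalai, Kanade and Shamir~\cite{KKKS}. The double robustness of regression imputation is discussed in \cite{RSLR,BDFO}. The lower bounds use the duality between moment matching and polynomial approximation~\cite{LNS}, the second moment method, and leave-out arguments for posteriors of the kind studied in~\cite{BKMMZ}. Appendix~\ref{app:chain} uses integration by parts along rotations, known in physics as a Ward identity. Its hard instance is inspired by Nesterov's chain function~\cite{N} and by the sequential learning of directions in multi-index models~\cite{TDDZLK}.

\subsection{Outline of paper}

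Section~\ref{sec:est} constructs the estimator and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:proofs} proves the upper bound, and Section~\ref{sec:disc} lists what remains open. The lower bounds are proved in the appendices.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|U\|_2^2=\E[U^2]$, and $\|f\|_a^2=\E[af(x)^2]$. The standard Gaussian density on $\R^d$ is $\varphi_d$. Unless stated otherwise, $c,C>0$ depend only on the constant $B$ of Section~\ref{sec:ass}, and may change from line to line. Our bounds are expressed through
\[
\ell=\frac{\log n}{\log(2+p/n)},\qquad r=\frac{\log\log \ell}{\log \ell}.
\]
Note that $\ell\le\log_2n$, and that $\ell\to\infty$ as $n\to\infty$ exactly when $p\le n^{1+o(1)}$.

\section{Debiasing with tree statistics}\label{sec:est}

\subsection{High-level overview}

The estimator has three stages. First we define a dictionary of features of $x$. These depend on the unknown distribution and cannot themselves be estimated consistently. Next we estimate their \emph{moments}, which can be done without bias and with small variance. Finally we compute from these moments the answer that ridge regression on the features, followed by averaging over $x$, would have given in the population. No fitted nuisance function is ever formed.

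\subsection{Tree features}

A \emph{tree} $\tau$ is a finite ordered rooted tree in which each non-root vertex $v$ carries a mark $\omega_v$, one of the three observed variables $1$, $a$, $ay$. Let $\tau_v$ be the subtree rooted at $v$. Define recursively
\begin{equation}\label{eq:feature}
\phi_\tau(x)=\prod_{v\text{ child of the root}}\ip{u_v}{x},
\qquad u_v=\E\big[\omega_v\,\phi_{\tau_v}(x)\,x\big]\in\R^p .
\end{equation}
The one-vertex tree has $\phi_\tau=1$. Features are closed under two operations.
\begin{itemize}
\item[(F1)] The product $\phi_\tau\phi_{\tau'}$ is the feature of the tree obtained by merging the two roots.
\item[(F2)] For a mark $\omega$, the function $\ip{\E[\omega\phi_\tau(x)x]}{\cdot\,}$ is the feature of a tree with one more edge.
\end{itemize}
Set $N=\lfloor\sqrt\ell\rfloor$. Let $\phi(x)$ be the vector of features of all trees with at most $N$ edges. There are at most $2\cdot12^N$ such trees. Put
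\[
\Gamma=\E[a\,\phi\phi^\top],\qquad b=\E[ay\,\phi],\qquad \bar\phi=\E[\phi].
\]

\subsection{The estimator}

By (F1), every entry of $\Gamma,b,\bar\phi$ is a \emph{tree moment} $M=\E[\omega\phi_\tau(x)]$, where $\omega$ is a mark and $\tau$ has $k\le2N$ edges. To estimate it, assign to the $k+1$ vertices of $\tau$ disjoint blocks of $\lfloor n/(k+1)\rfloor$ observations. Working up from the leaves, replace the expectation at each vertex, including the root, by the average over that vertex's block. The result $\widehat M$ is linear in the empirical distribution of each block, and so is unbiased.

Let $\widehat\Gamma,\widehat b,\widehat\phi$ be the resulting estimates of $\Gamma,b,\bar\phi$. Let $\widehat\Gamma_+$ be the Frobenius projection of $\widehat\Gamma$ onto the symmetric positive semidefinite matrices. Our estimator is
\begin{equation}\label{eq:est}
\widehat\mu_y=\widehat\phi^{\,\top}(\widehat\Gamma_++\lambda I)^{-1}\widehat b,\qquad\lambda=n^{-1/10},
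\end{equation}
truncated to $[-\log n,\log n]$. Each tree moment costs $O(np)$ operations, so the total cost is $n^{1+o(1)}p$.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

Fix a constant $B\ge16$. The estimator does not use it.

\medskip\noindent\textbf{Assumption B1.}
\begin{itemize}
\item[(a)] $\E\exp(\ip{u}{x}^2/B)\le2$ for every unit vector $u$.
\item[(b)] $\E[y^4]\le B$.
\item[(c)] $\E[\pi(x)^{-2}]\le B$.
\end{itemize}
The coordinates of $x$ may be dependent or discrete, and their covariance may be singular. Condition (c) is weaker than strict overlap.

Let $\mathcal G$ be the set of functions $g(\ip{\theta}{x})$ with $\|\theta\|\le1$ and with $g$ nondecreasing, $B$-Lipschitz and satisfying $|g(0)|\le B$. Bounded offsets and scale factors can be absorbed into $g$. We measure the misspecification of the two models by
\[
\dout=\inf_{f\in\mathcal G}\|\mu(x)-f(x)\|_2,\qquad
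\dprop=\inf_{f\in\mathcal G}\|\pi(x)-f(x)\|_2 .
\]
Both are at most $C$, since $0\in\mathcal G$. The \emph{union model} $\cP_p$ consists of the laws in dimension $p$ that satisfy B1 and have $\dout=0$ or $\dprop=0$. We write $\mathfrak M(n,p)$ for the minimax mean squared error for $\mu_y$ over $\cP_p$.

Every model allowed by Assumption A1 of \cite{CW} belongs to $\cP_p$ for a suitable $B$, once $x$ is whitened by the known covariance. There both $\dout$ and $\dprop$ vanish, and (c) follows from the assumed exponential lower bound on the link. Whitening is unnecessary when the spectrum of the covariance is bounded above and below.

\subsection{Consistency under proportional asymptotics and beyond}

\begin{theorem}\label{thm:main}
There are constants $\ell_0,C$, depending only on $B$, such that under Assumption B1 and for $\ell\ge\ell_0$,
\[
\E(\widehat\mu_y-\mu_y)^2\le C\,(r+\dout)\,(r+\dprop)^{1/4}.
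\]
In particular, if $n\to\infty$ and $p\le n^{1+o(1)}$, then $\sup_{\cP_p}\E(\widehat\mu_y-\mu_y)^2\le Cr^{1/4}\to0$.
\end{theorem}

The product form also covers the case in which one model is only approximately correct. Moreover, the estimator can be used to safeguard any procedure designed for a smaller model, such as that of \cite{CLM}.

\begin{corollary}\label{cor:free}
Suppose that $\ell\to\infty$, and let $\check\mu$ be any estimator. Set $\widetilde\mu=\check\mu$ if $|\check\mu-\widehat\mu_y|\le r^{1/16}$, and $\widetilde\mu=\widehat\mu_y$ otherwise. Then $\widetilde\mu$ is uniformly consistent over $\cP_p$. Along any sequence of laws in $\cP_p$ for which $\check\mu$ is root-$n$ consistent, we have $\PP(\widetilde\mu=\check\mu)\to1$.
\end{corollary}

Indeed, $|\widetilde\mu-\widehat\mu_y|\le r^{1/16}$ always holds, and along such a sequence $\check\mu-\widehat\mu_y=O_P(r^{1/8})$.

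\subsection{Sharpness}

\begin{theorem}\label{thm:dim}
There is a universal constant $c>0$ with the following properties.
\begin{itemize}
\item[(a)] For all large $n$ and all $p\ge n$, we have $\mathfrak M(n,p)\ge c/(1+\ell)$. This remains true if it is known that $x\sim N(0,I_p)$ and that $\pi\in\mathcal G$ with a specified link.
\item[(b)] For every $L\ge2$, we have $\liminf_{n\to\infty}\mathfrak M(n,\lceil n^{1+1/L}\rceil)\ge c(\log L)^{-7}$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} and part (a) show that, along any sequence $p=p_n$,
\[
\mathfrak M(n,p)\to0\quad\Longleftrightarrow\quad\limsup_{n\to\infty}\frac{\log p}{\log n}\le1 .
\]
In part (b) we have $\ell\to L$. Thus, for large $L$, all limit points of the minimax risk lie between $c(\log L)^{-7}$ and $C(\log L)^{-1/5}$.

\begin{theorem}\label{thm:link}
Let $g:\R\to\R$ be Lipschitz and not monotone. There are constants $\theta_0$ and $B,\gamma,c>0$, depending on $g$, such that the following holds whenever $p\ge\gamma n$. The minimax mean squared error is at least $c$ over the laws that satisfy B1 and have $\mu(x)=g(\theta_0+\ip{\theta}{x})$ for some unit vector $\theta$. If $g$ takes values in $(0,1)$, the same is true with $\pi$ in place of $\mu$.
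\end{theorem}

Hence a Lipschitz link for one nuisance function permits consistency at every ratio $p/n$ if and only if it is monotone.

\section{Proofs}\label{sec:proofs}

This section proves Theorem~\ref{thm:main}. We show that tree moments are estimable, bound the population bias by a product of two approximation errors, and then bound those errors. Throughout, $\ell$ is large, and hence so is $n$.

\subsection{Variance of tree statistics}

\begin{lemma}\label{lem:var}
Every tree moment with $k\le2N$ edges satisfies
\[
M^2\le(CN)^{CN},\qquad \operatorname{Var}(\widehat M)\le(CN)^{CN}\,\frac{(2+p/n)^{2N}}{n}.
\]
\end{lemma}

\begin{proof}
Give the root the mark $\omega$, and attach an independent observation to each vertex. Then $\widehat M$ is a $(k+1)$-sample $U$-statistic, with blocks of size $m=\lfloor n/(k+1)\rfloor$ and kernel
\[
H=\prod_v\omega_v\prod_{\text{edges }\{v,v'\}}\ip{x_v}{x_{v'}}.
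\]
For a set $S$ of vertices, let $H_S$ be the conditional expectation of $H$ given the observations at $S$. The Hoeffding decomposition gives
\begin{equation}\label{eq:hoeff}
\operatorname{Var}(\widehat M)\le\sum_{S\ne\emptyset}m^{-|S|}\,\E[H_S^2].
\end{equation}
If $v$ has degree $d$, then H\"older's inequality and B1 show that, for any unit vectors $e_1,\dots,e_d$,
\begin{equation}\label{eq:holder}
\E\Big[\omega_v^2\prod_{j\le d}\ip{e_j}{x}^2\Big]\le C(CN)^d=:K_v .
\end{equation}

We can compute $H_S$ by passing vectors toward the root. Let $v'$ range over the children of $v$. If $v\in S$, set $U_v=\omega_vx_v\prod_{v'}\ip{U_{v'}}{x_v}$. If $v\notin S$, let $U_v$ be the expectation of this expression over the observation at $v$. The vectors $U_{v'}$ are independent of each other and of the observation at $v$.

Let $s_v$ be the number of vertices of $S$ in $\tau_v$, and let $\bar K_v$ be the product of the constants $K_{v''}$ over the vertices $v''$ of $\tau_v$. We claim that, for unit vectors $e$,
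\begin{equation}\label{eq:msg}
\E\ip{e}{U_v}^2\le\bar K_v\,p^{(s_v-1)_+},\qquad \E\|U_v\|^2\le\bar K_v\,p^{s_v}.
\end{equation}
The second bound follows from the first: sum over a basis if $s_v\ge1$, and note that $U_v$ is deterministic if $s_v=0$. We prove the first by induction from the leaves.

If $v\in S$, diagonalize each matrix $\E[U_{v'}U_{v'}^\top]$ and apply \eqref{eq:holder} term by term. This gives
\[
\E\ip{e}{U_v}^2\le K_v\prod_{v'}\E\|U_{v'}\|^2\le\bar K_v\,p^{s_v-1}.
\]
If $v\notin S$, then $\ip{e}{U_v}$ is a deterministic multilinear form in the $U_{v'}$, bounded by $K_v^{1/2}$ on unit vectors. This settles the case $s_v=0$. Otherwise choose a child $v_1$ with $s_{v_1}\ge1$. Given the other children's vectors, $\ip{e}{U_v}=\ip{w}{U_{v_1}}$ with $\|w\|^2\le K_v\prod_{v'\ne v_1}\|U_{v'}\|^2$. Apply the first bound in \eqref{eq:msg} to $v_1$ and the second to the other children. This proves the claim.

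The same argument applies at the root, where the leading vector factor $x_v$ is absent. The degrees sum to $2k$, so it gives $\E[H_S^2]\le(CN)^{CN}p^{(|S|-1)_+}$. Taking $S=\emptyset$ bounds $M^2$. Substituting into \eqref{eq:hoeff}, with $m\ge n/(6N)$, bounds the variance.
\end{proof}

\subsection{The population bias}

Define
\[
\mu_\lambda=\bar\phi^\top(\Gamma+\lambda I)^{-1}b,\qquad
\cE(f)=\min_\beta\big\{\|f-\beta^\top\phi\|_a^2+\lambda\|\beta\|^2\big\}.
\]

\begin{lemma}\label{lem:bias}
We have $(\mu_\lambda-\mu_y)^2\le\cE(\mu)\,\cE(1/\pi)$.
\end{lemma}

\begin{proof}
Work in the Hilbert space with norm $\|\cdot\|_a$, and let $\Phi\beta=\beta^\top\phi$. Because the data are missing at random,
\[
\Gamma=\Phi^*\Phi,\qquad b=\Phi^*\mu,\qquad\bar\phi=\Phi^*(1/\pi),\qquad\mu_y=\ip{1/\pi}{\mu}_a .
\]
Thus $\mu_y-\mu_\lambda=\ip{1/\pi}{A\mu}_a$, where $A=I-\Phi(\Phi^*\Phi+\lambda I)^{-1}\Phi^*$. Solving the ridge problem shows that $\ip{f}{Af}_a=\cE(f)\ge0$. The claim is the Cauchy--Schwarz inequality for this form.
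\end{proof}

\subsection{Tree features approximate monotone single-index functions}

\begin{lemma}\label{lem:poly}
For each integer $T\ge2$ there is an integer $D\in[T,CT^2]$ with the following property. If $g$ is $B$-Lipschitz and $|g(0)|\le B$, then there is a polynomial $Q$ of degree at most $D$, whose coefficients have $\ell_1$-norm at most $e^D$, such that
\[
\|g(\ip{v}{x})-Q(\ip{v}{x})\|_2\le1/T\qquad\text{for all }\|v\|\le3 .
\]
\end{lemma}

\begin{proof}
The probability density $J(t)\propto(\sin(t/4)/t)^4$ has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Let $g_\Omega$ be the convolution of $g$ with $\Omega J(\Omega\,\cdot)$. For a suitable $\Omega=CT$ we have $|g-g_\Omega|\le1/(2T)$. The derivative $g_\Omega'$ is bounded by $B$ and has spectrum in $[-\Omega,\Omega]$. Bernstein's inequality for band-limited functions therefore gives $|g_\Omega^{(j)}|\le B\Omega^{j-1}$ for all $j\ge1$.

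Let $Q$ be the Taylor polynomial of $g_\Omega$ at $0$ of degree $D$. Its coefficients have $\ell_1$-norm at most $Ce^\Omega$. By B1(a), the remainder at $\ip vx$ has $L^2$-norm at most
\[
B\Omega^D\,\frac{(C\sqrt D)^{D+1}}{(D+1)!}\le B\Big(\frac{C\Omega}{\sqrt D}\Big)^{D+1}.
\]
Take $D$ to be a sufficiently large multiple of $T^2$.
\end{proof}

\begin{proposition}\label{prop:approx}
We have $\cE(\mu)\le C(r+\dout)$ and $\cE(1/\pi)\le C(r+\dprop)^{1/4}$.
\end{proposition}

\begin{proof}
We treat the two cases together by letting $(f,\omega,\omega',\Delta)$ stand for either $(\mu,a,ay,\dout)$ or $(\pi,1,a,\dprop)$. In both cases $\E[\omega'x]=\E[\omega f(x)x]$. If $\Delta>1/4$, the claim follows by taking $\beta=0$. Otherwise let
\[
T=\big\lfloor\min\{1/(8r),\,1/(2\Delta)\}\big\rfloor\ge2,
\]
so that $1/T\le C(r+\Delta)$. Choose $g(\ip{\theta}{x})\in\mathcal G$ within $L^2$-distance $1/T$ of $f$, and let $Q$ be the polynomial of Lemma~\ref{lem:poly}. Starting from $\theta_0=0$, define
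\begin{equation}\label{eq:iter}
\theta_{t+1}=\theta_t+B^{-2}\,\E\big[\{\omega'-\omega Q(\ip{\theta_t}{x})\}\,x\big].
\end{equation}
This iteration uses the true link. That is harmless, since it serves only to show that a good vector $\beta$ exists.

\medskip\noindent\emph{Step 1: some iterate is accurate.}
Let $V_t=g(\ip{\theta}{x})-g(\ip{\theta_t}{x})$, $\epsilon_t=\E[\omega V_t^2]$ and $v_t=\E[\omega V_tx]$. Since $g$ is monotone and $B$-Lipschitz, $\ip{v_t}{\theta-\theta_t}\ge\epsilon_t/B$. Since $\E[xx^\top]\preceq BI$, we have $\|v_t\|^2\le B\epsilon_t$. Therefore
\[
\|\theta-\theta_t-B^{-2}v_t\|^2\le\|\theta-\theta_t\|^2-\epsilon_t/B^3 .
\]
If $\|\theta_t\|\le3$, then $\|\theta_{t+1}-\theta_t-B^{-2}v_t\|\le B^{-3/2}(2/T)\le1/T$. By induction, $\|\theta-\theta_t\|\le1+t/T$ and $\|\theta_t\|\le3$ for all $t\le T$. It follows that, for $t<T$,
\[
\|\theta-\theta_{t+1}\|^2\le\|\theta-\theta_t\|^2-\epsilon_t/B^3+5/T .
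\]
Summing gives $\sum_{t<T}\epsilon_t\le6B^3$. Fix $t_*<T$ with $\epsilon_{t_*}\le6B^3/T$, and write $\eta=\ip{\theta_{t_*}}{x}$.

\medskip\noindent\emph{Step 2: the approximants.}
In the outcome case, the triangle inequality gives $\|\mu-Q(\eta)\|_a^2\le C/T$. In the propensity case it gives $\|\pi-g(\eta)\|_2^2\le C/T$. With $\kappa=T^{-1/4}$, we then have
\[
\Big\|\frac1\pi-\frac1{\pi\vee\kappa}\Big\|_a^2\le\E\frac{1\{\pi<\kappa\}}{\pi}\le B\kappa,\qquad
\Big\|\frac1{\pi\vee\kappa}-\frac1{g(\eta)\vee\kappa}\Big\|_a^2\le\frac{\|\pi-g(\eta)\|_2^2}{\kappa^3}\le C\kappa .
\]
Apply Lemma~\ref{lem:poly} to the $B$-Lipschitz function $\kappa^2/(g\vee\kappa)$ to obtain a polynomial $\widetilde Q$. Then $\|1/\pi-\kappa^{-2}\widetilde Q(\eta)\|_a^2\le CT^{-1/4}$.

\medskip\noindent\emph{Step 3: the approximants lie in the span of the dictionary.}
Say that a function has \emph{size} at most $k$ if it is a linear combination of features of trees with at most $k$ edges, with coefficients of $\ell_1$-norm at most $e^k$. Suppose that $\ip{\theta_t}{x}$ has size at most $k$, where $k\ge1$. By (F1), $Q(\ip{\theta_t}{x})$ has size at most $Dk+D$. By (F2) and \eqref{eq:iter}, $\ip{\theta_{t+1}}{x}$ has size at most $Dk+D+2\le3Dk$.

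Hence $\eta$ has size at most $(3D)^{T-1}$, and the approximants of Step 2 have size at most $(3D)^T$. Since $T\le1/(8r)$ and $D\le CT^2$, we have $(3D)^T\le\ell^{1/3}\le N$ for large $\ell$. Each approximant is therefore of the form $\beta^\top\phi$, with $\lambda\|\beta\|^2\le n^{-1/10}e^{2N}\le r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We have $(2+p/n)^{2N}\le n^{2/\sqrt\ell}$ and $N\log N=o(\log n)$. Summing Lemma~\ref{lem:var} over entries shows that, for large $\ell$, both $\|b\|$ and $\|\bar\phi\|$ are at most $n^{1/100}$, and
\[
\E\big[\|\widehat\Gamma-\Gamma\|_F^2+\|\widehat b-b\|^2+\|\widehat\phi-\bar\phi\|^2\big]\le n^{-9/10}.
\]
With probability at least $1-n^{-1/10}$, all three errors are thus at most $n^{-2/5}$. Projection does not increase the first one. On this event, the resolvent identity shows that \eqref{eq:est} differs from $\mu_\lambda$ by at most $Cn^{1/50}\lambda^{-2}n^{-2/5}\le Cn^{-1/10}$.

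Since $|\mu_y|\le\log n$, truncation does not increase the error, and it bounds the error by $2\log n$ on the complementary event. By Lemma~\ref{lem:bias},
\[
\E(\widehat\mu_y-\mu_y)^2\le2\,\cE(\mu)\,\cE(1/\pi)+Cn^{-1/10}\log^2n .
\]
The last term is at most $Cr^{5/4}$, and Proposition~\ref{prop:approx} completes the proof.\qed

\section{Discussion}\label{sec:disc}

Consistency in the inconsistency regime does not depend on Gaussian covariates, on a known covariance, or on having two correct models. One monotone index is enough, up to the exact limit $p=n^{1+o(1)}$. Several questions remain.
\begin{itemize}
\item We have not determined the minimax rate at a fixed ratio $p/n\ge1$. There our lower bound is of order $1/\log n$, while our upper bound is a negative power of $\log\log n$. Theorem~\ref{thm:dim}(b) rules out a qualitatively better bound in terms of $\ell$ alone, but it does not apply at a fixed ratio.
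\item Our result concerns what is possible asymptotically. The dictionary grows too slowly for us to claim practical accuracy, and we do not give useful confidence intervals over the union model.
\item Lemmas~\ref{lem:var} and~\ref{lem:bias} make no use of index structure. Any other class of functions that tree features approximate uniformly can be added to the union model without changing the estimator.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:dim}(a)}

All three lower bounds use Le Cam's method. We construct two laws whose targets differ by $\Delta$, and apply one Haar-distributed orthogonal map to all the covariate vectors. This preserves the model class and the target. If the two resulting laws of the sample are at total variation distance at most $1/2$, then the minimax mean squared error is at least $\Delta^2/16$. We also use Mehler's formula: if $h$ has orthonormal Hermite coefficients $\widehat h_j$, and $z,z'$ are standard normal with correlation $R$, then $\E[h(z)h(z')]=\sum_j\widehat h_j^2R^j$.

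\paragraph{The two laws.}
Let $z\sim N(0,1)$, $k=\lceil2\ell\rceil$ and $\Omega^2=C_1k$, where $C_1$ is a large universal constant. Define
\[
F(z)=\frac12\int_{-\infty}^z\varphi_1(t)(1+\cos\Omega t)\,dt .
\]
This function is nondecreasing and $1$-Lipschitz, with values in $[0,1]$. Two integrations by parts show that the oscillating part of $F$ equals $\varphi_1(z)\sin(\Omega z)/(2\Omega)+O(\Omega^{-2})$, uniformly in $z$. The other part contributes $O(\Omega^{-2})$ to $\E[F(z)\sin\Omega z]$. Hence $\E[F(z)\sin\Omega z]\ge c/\Omega$.

Let $Q$ be a polynomial of degree less than $k$. If $\E|Q(z)|>2$, then $\E|F-Q|\ge1$. Otherwise, Gaussian hypercontractivity gives $\|Q(z)\|_2\le3^k\E|Q(z)|\le2\cdot3^k$. The squared Hermite coefficients of $\sin\Omega z$ of degree less than $k$ sum to at most $\sum_{j<k}e^{-\Omega^2}\Omega^{2j}/j!\le2^ke^{-\Omega^2/2}$. So $|\E[Q(z)\sin\Omega z]|\le2e^{-\Omega^2/8}$. In either case $\E|F-Q|\ge c/\Omega$. By $L^1$--$L^\infty$ duality there is a function $h_0$, orthogonal to all polynomials of degree less than $k$, with $|h_0|\le1$ and $\E[h_0F]\ge c/\Omega$.

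Put $s=1/20$, $h=sh_0$ and $g=1/(2-sF)$. Then $g$ is nondecreasing and $1$-Lipschitz, with values in $[1/2,1/2+s]$. Take $x\sim N(0,I_p)$, $z=\ip{\theta}{x}$ with $\theta$ uniform on the sphere, $\pi(x)=g(z)$, and $y\in\{\pm1\}$. Under the first law $\mu(x)=0$, and under the second $\mu(x)=h(z)/g(z)$. The targets differ by $s^2\E[h_0F]\ge c/\sqrt{1+\ell}$.

\paragraph{The distance.}
Let $\langle\cdot\rangle_S$ denote the posterior mean over $\theta$ given $(a_i,x_i)_{i\notin S}$. It is the same under both laws. The likelihood ratio of the samples is $\langle\prod_i(1+a_iy_ih(z_i)/g(z_i))\rangle_\emptyset$. Under the first law the $y_i$ are independent fair signs, so
\[
\chi^2=\sum_{S\ne\emptyset}\E\Big[\prod_{i\in S}a_i\,\Big\langle\prod_{i\in S}\frac{h(z_i)}{g(z_i)}\Big\rangle_\emptyset^2\Big]
=\sum_{S\ne\emptyset}\E\frac{\langle\prod_{i\in S}h(z_i)\rangle_S^2}{\langle\prod_{i\in S}g(z_i)\rangle_S}.
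\]
The second equality is Bayes' rule: given everything else, the event that $a_i=1$ for all $i\in S$ has probability $\langle\prod_{i\in S}g(z_i)\rangle_S$. This denominator is at least $2^{-|S|}$. The vectors $x_i$ with $i\in S$ are independent of the posterior $\langle\cdot\rangle_S$. Let $R_S=\ip{\theta}{\theta'}$ for two independent draws from it. Mehler's formula gives
\[
\chi^2\le\sum_{S\ne\emptyset}\E\big[(2s^2|R_S|^k)^{|S|}\big].
\]

The law of $R_S$ is unchanged if one draw is replaced by the true $\theta$. The likelihood of the indicators $a_i$ relative to fair coins is at most $e^{2sn}$. Under fair coins, the true $\theta$ is uniform and independent of the other draw. The spherical cap bound therefore gives $\PP(|R_S|>u)\le2e^{2sn-pu^2/2}$.

Take $u^2=1/(2+p/n)$. Then $pu^2\ge n/3$ and $u^k\le1/n$, so
\[
\chi^2\le e^{2s^2}-1+2\exp\{(2s^2+2s-1/6)n\}.
\]
For large $n$ this is at most $1$, and the total variation distance is at most $1/2$.\qed

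\section{Proof of Theorem~\ref{thm:dim}(b)}\label{app:chain}

We build a chain of $d$ hidden directions, in which each direction can be detected only through a quadratic function of the previous one. Reaching the end of the chain requires a tree with about $2^d$ edges. We first show that no test can make use of a tree that large.

\subsection{A bound for rotation-invariant tests}

Fix $d\ge2$ and write $x=(z,\xi)\in\R^d\times\R^q$. Let $w=(a,ay)$ take finitely many values. Densities are taken with respect to counting measure in $w$ times $N(0,I_p)$ in $x$. Let $\cS$ be the space of functions $f(w,z)$ that are bounded and have bounded $z$-derivatives of all orders. Expand them in monic Hermite polynomials as $f=\sum_\alpha f_\alpha(w)\mathrm{He}_\alpha(z)$.

Set $\kappa_j=2^j-1$. For an integer $k$, say that $f$ has \emph{order} $k$ if $f_\alpha\equiv0$ whenever $\kappa\cdot\alpha<k$. For $k\le0$ this condition is empty.

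\begin{lemma}\label{lem:ward}
For $t\in[0,1]$, let $\rho_t=\rho_0+t\dot\rho\in\cS$ be densities that do not depend on $n,p$ and are bounded away from zero. Suppose that $\dot\rho$ has order $\kappa_d$, and that $\partial_j\rho_t$ has order $\kappa_j-1$ for all $j\le d$. If $q\ge n>\kappa_d$, then the randomly rotated samples from $\rho_0$ and $\rho_1$ are at total variation distance $O(\epsilon_n)$, where
\[
\epsilon_n=\sqrt n\,(n/q)^{\kappa_d/2}+(n/q)^{1/2}.
\]
\end{lemma}

\begin{proof}
Constants here may depend on $d$ and on the densities, but not on $n,q,t$. By averaging, it suffices to consider a test $\Lambda$ with $|\Lambda|\le1$ that is invariant under permutations of the observations and under simultaneous orthogonal maps of the $x_i$. Its expectation is unaffected by the random rotation. We show that $\frac{d}{dt}\E_t\Lambda=O(\epsilon_n)$.

Write $\partial_j=\partial/\partial z_j$ and $\delta_j=z_j-\partial_j$. Write $\partial'_b$ and $\delta'_b$ for the same operators in the variable $\xi_b$. A superscript $(i)$ indicates the observation on which an operator acts. If $f\in\cS$ has order $k\ge1$, then
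\begin{equation}\label{eq:div}
f=\sum_j\delta_jF_j,\qquad F_j=\sum_{\alpha\ne0}\frac{\alpha_j}{|\alpha|}f_\alpha\,\mathrm{He}_{\alpha-e_j},
\end{equation}
and $F_j$ has order $k-\kappa_j$. Also $F_j\in\cS$, because $F_j=\int_0^\infty e^{-s}P_s\partial_jf\,ds$ for the Ornstein--Uhlenbeck semigroup $P_s$.

\medskip\noindent\emph{Step 1: graph functionals.}
Let $H$ be a multigraph on $\{1,\dots,v\}$ with $e$ edges, loops allowed. Define
\[
W_H=\prod_{\text{edges }\{i,i'\}}\Big(\sum_{b\le q}\delta_b'^{(i)}\delta_b'^{(i')}\Big)1,\qquad
[H;f]=\frac{n!}{(n-v)!}\int\Lambda\,W_H\prod_{i\le v}f_i(w_i,z_i)\prod_{i>v}\rho_t(w_i,z_i),
\]
where $f=(f_1,\dots,f_v)$ is a list of functions of polynomial growth. If $\int f_i=0$ for every isolated vertex $i$, then
\begin{equation}\label{eq:graph}
[H;f]=O(n^{v/2}q^{e/2}).
\end{equation}
To see this, write $[H;f]=\E_t[\Lambda U]$, where $U$ is the sum of the kernel $W_H\prod_{i\le v}(f_i/\rho_t)$ over all $v$-tuples of distinct observations. The kernel has mean zero in each argument. At a non-isolated vertex this is because $\xi$ is Gaussian and independent of $(w,z)$. Hence $\E_tU^2=O(n^v\,\E W_H^2)$. Finally, $W_H$ is a sum of $q^e$ products of Hermite polynomials, one for each labelling of the edges. Two such products are orthogonal unless they use the same multiset of labels. So $\E W_H^2=O(q^e)$, which proves \eqref{eq:graph}.

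\medskip\noindent\emph{Step 2: growing a leaf.}
Rotations in the $(z_j,\xi_b)$ plane are generated by
\[
\mathcal D_{jb}=\sum_{i\le n}(z_j\partial'_b-\xi_b\partial_j)^{(i)}=\sum_{i\le n}(\delta_j\partial'_b-\delta'_b\partial_j)^{(i)}.
\]
Both $\Lambda$ and the reference measure are invariant. Hence $\int\Lambda\,\mathcal D_{jb}\Psi=0$ for every smooth $\Psi$ whose derivatives grow polynomially.

Suppose that $f_u=\sum_j\delta_jF_j$ at some vertex $u$. Let $f^j$ be the list $f$ with $f_u$ replaced by $F_j$. Apply the last identity to
\[
\Psi=(\delta_b'^{(u)}W_H)\prod_{i\le v}f_i^j\prod_{i>v}\rho_t,
\]
and sum over $j$ and $b$. The commutation rule $[\partial'_b,\delta'_{b'}]=1\{b=b'\}$ gives
\[
\sum_b\partial_b'^{(u)}\delta_b'^{(u)}W_H=(q+\deg u)W_H,\qquad
\sum_b\partial_b'^{(i)}\delta_b'^{(u)}W_H=\sum_{h\text{ at }i}W_{H_h}\quad(i\ne u).
\]
Here $h$ ranges over the edge-ends at $i$, and $H_h$ is obtained by moving the end $h$ to $u$. Applying $\sum_b\delta_b'^{(i)}\delta_b'^{(u)}$ adds the edge $\{i,u\}$. On an observation $i>v$, the generator produces the factor $-\xi_b\partial_j\rho_t$, which attaches a new leaf to $u$. Call that graph $H^+$. Altogether,
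\begin{equation}\label{eq:grow}
(q+\deg u)[H;f]=\sum_j\Big\{[H^+;f^j,\partial_j\rho_t]+\sum_{i\le v}[H+\{i,u\};\partial_j^{(i)}f^j]-\sum_{i\ne u}\sum_{h\text{ at }i}[H_h;\delta_j^{(i)}f^j]\Big\}.
\end{equation}

\medskip\noindent\emph{Step 3: induction.}
Call $(H,f)$ \emph{admissible} if $H$ is a tree with $e\le\kappa_d$ edges and the $f_i\in\cS$ have orders $k_i$ with $e+\sum_ik_i\ge\kappa_d$. We claim that then $[H;f]=O(q^e\epsilon_n)$, and argue by downward induction on $e$.

For $e=\kappa_d$ the claim is \eqref{eq:graph}. For $e<\kappa_d$, some vertex $u$ has $k_u\ge1$, so \eqref{eq:div} and \eqref{eq:grow} apply. The first term in braces is admissible: it has one more edge, the order at $u$ falls by $\kappa_j$, and the new leaf has order $\kappa_j-1$. It is therefore $O(q^{e+1}\epsilon_n)$. The other terms have $e+1$ vertices and at most $e+1$ edges. An isolated vertex in one of them carries a function $\delta_jf_i$, which integrates to zero. By \eqref{eq:graph}, these terms are $O((nq)^{(e+1)/2})=O(q^{e+1}\epsilon_n)$. Dividing by $q+\deg u$ proves the claim.

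Finally, $\frac d{dt}\E_t\Lambda=[H;\dot\rho]$ for the one-vertex tree $H$, and this pair is admissible.
\end{proof}

\subsection{The hard instance}

Let $\cA$ be the set of multi-indices $\alpha$ for which some $j$ has $\alpha_j\ge1$ and $\kappa\cdot(\alpha-e_j)<\kappa_j-1$. For such a $j$ we have $j\ge2$, $\alpha_j=1$, and $\alpha_i=0$ for $i>j$. The set $\cA$ is finite, and it is closed under subtracting $2e_i$ whenever $\alpha_i\ge2$.

Call a signed measure on $\R^d$ \emph{balanced} if it integrates $z^\alpha$ to zero for every $\alpha\in\cA$. By the closure property, a balanced measure also integrates $\mathrm{He}_\alpha$ to zero for $\alpha\in\cA$. For the same reason, it stays balanced after convolution with a compactly supported kernel that is even in each coordinate. In particular, the hypothesis on $\partial_j\rho_t$ in Lemma~\ref{lem:ward} holds if $\rho_t(w,\cdot)\varphi_d$ is balanced for every $w$.

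\paragraph{A discrete design.}
Set $m_j=((d-1)/(d+1))^j$, so that $m_j\in[e^{-2},1]$ for $j<d$. Give weight
\[
\begin{array}{ll}
m_j&\text{to each of }\pm(e_j-e_{j+1}),\text{ for }j<d,\\[2pt]
m_j/d^2&\text{to each of }\pm d(e_j+e_{j+1}),\text{ for }j<d,\\[2pt]
m_{d-1}(1-1/d)/3&\text{to each of }\pm e_d\text{ and }\pm2e_d .
\end{array}
\]
Let $\sigma=\pm1$ be the displayed sign of an atom. Let $\chi$ equal $2$ at $\pm e_d$, $-1$ at $\pm2e_d$, and $0$ elsewhere. Shrink all atoms by the factor $1/(2d)$, and normalize the weights to obtain a probability measure $\nu$ on the unit ball. Put $\nu'=\sigma\chi\nu$.

The measures $\nu$, $\sigma\nu$ and $\nu'$ are balanced. Indeed, each atom is supported on at most two adjacent coordinates, and $\kappa_j-1=2\kappa_{j-1}$. So only the monomials $z_j$ and $z_{j-1}z_j$ with $j\ge2$ need to be checked.
\begin{itemize}
\item Under $\nu$, the integral of $z_j$ vanishes by symmetry. That of $z_{j-1}z_j$ is proportional to $-m_{j-1}+d^2\cdot m_{j-1}/d^2=0$.
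\item Under $\sigma\nu$, the integral of $z_{j-1}z_j$ vanishes by symmetry. For $j<d$, that of $z_j$ is proportional to $m_j(1+1/d)-m_{j-1}(1-1/d)=0$. The last weight was chosen so that it vanishes for $j=d$ as well.
\item The measure $\nu'$ lives on the last axis, and it integrates both $1$ and $z_d$ to zero.
\end{itemize}
The last point also shows that $\nu'$ integrates $z^\alpha$ to zero whenever $\kappa\cdot\alpha<\kappa_d$. On the other hand, $\int\sigma\,d\nu'\ge c/d$.

Let $\theta$ be the unit vector proportional to $(d,d-1,\dots,1)$, and let $s=d^{-5/2}/4$. Every atom satisfies $\sigma\ip{\theta}{z}\ge2s$. Fix a smooth nondecreasing $2$-Lipschitz function $\psi$ that equals $-1$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Define
\[
S(z)=\psi(\ip{\theta}{z}/s),\qquad\pi(x)=\tfrac12+sS(z).
\]
Then $\pi\in\mathcal G$ and $1/4\le\pi\le3/4$.

\paragraph{Smoothing.}
Convolve $\nu$ and $\nu'$ with a smooth probability density that is even in each coordinate and supported in the ball of radius $s$. Call the resulting functions $f_1$ and $h$. On the bump around each atom, $S$ equals the sign of that atom. Thus $f_1$, $Sf_1$ and $h$ are balanced, and $|h|\le2f_1$.

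We now add a Gaussian component, so that the density is bounded below, and restore balance. Let $c_\alpha=\int S\varphi_dz^\alpha$. Monomials are linearly independent on any open set. Hence there are polynomials $Q_\pm$ with
\[
\int_{\{S=\pm1\}}f_1Q_\pm=0,\qquad\int_{\{S=\pm1\}}f_1Q_\pm z^\alpha=\mp c_\alpha/2\quad(\alpha\in\cA).
\]
For a sufficiently small $\varepsilon=\varepsilon(d)>0$, the function
\[
f=(1-\varepsilon)f_1+\varepsilon\varphi_d+\varepsilon f_1\big(Q_+1_{\{S=1\}}+Q_-1_{\{S=-1\}}\big)
\]
is a smooth probability density with $f\ge f_1/2+\varepsilon\varphi_d$. The Gaussian $\varphi_d$ is balanced, because every $\alpha\in\cA$ has an entry equal to $1$. So both $f$ and $Sf$ are balanced.

\paragraph{Conclusion.}
Let $z\sim f$ and $\xi\sim N(0,I_q)$ be independent. Use the propensity $\pi$ above, and let $y\in\{\pm1\}$ have $\mu(x)=th/(32f\pi)$, which lies in $[-1/2,1/2]$. The law of $z$ is a mixture of $N(0,I_d)$ and a law on the ball of radius $2$. So B1 holds with $B=16$, and the model lies in $\cP_p$. Its density is
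\[
\rho_t=\frac{(1-\pi)f}{\varphi_d}\ \text{ if }a=0,\qquad
\rho_t=\frac{\pi f\pm th/32}{2\varphi_d}\ \text{ if }ay=\pm1 .
\]
These functions lie in $\cS$ and are bounded away from zero, and their numerators are balanced. The function $h$ inherits from $\nu'$ the vanishing of all moments with $\kappa\cdot\alpha<\kappa_d$, so $\dot\rho$ has order $\kappa_d$. Thus Lemma~\ref{lem:ward} applies.

On the support of $h$ we have $1/\pi=(1/2-sS)/(1/4-s^2)$. The targets at $t=0$ and $t=1$ therefore differ by
\[
\frac1{32}\Big|\int\frac h\pi\Big|=\frac{s}{32(1/4-s^2)}\int\sigma\,d\nu'\ge cd^{-7/2},
\]
with $c$ universal. Take $d=\lceil\log_2(L+2)\rceil$, so that $\kappa_d>L$. For $p=\lceil n^{1+1/L}\rceil$ we then have $\epsilon_n\to0$. Le Cam's method gives the lower bound $cd^{-7}\ge c'(\log L)^{-7}$.\qed

\section{Proof of Theorem~\ref{thm:link}}

\paragraph{An index with no linear signal.}
Since $g$ is not monotone, there are points $t_-<\theta_0<t_+$ such that $g(\theta_0)$ lies strictly above, or strictly below, both $g(t_-)$ and $g(t_+)$. Let $I_-=[t_-,\theta_0]$ and $I_+=[\theta_0,t_+]$. By continuity, there is a nondegenerate compact interval $J\subset g(I_-)\cap g(I_+)$ that does not contain $g(\theta_0)$. For Borel sets $A\subset J$, put
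\[
m_\pm(A)=\int_{I_\pm}1\{g(t)\in A\}\,|t-\theta_0|\,dt .
\]
Because $g$ is Lipschitz, the set $I_\pm\cap g^{-1}(A)$ has measure at least $c|A|$ and stays at distance at least $c$ from $\theta_0$. Here constants depend on $g$. So Lebesgue measure on $J$ has a bounded density $f_\pm$ with respect to $m_\pm$.

Let $\theta_0+z$ have density proportional to $f_\pm(g(t))1\{g(t)\in J\}$ on $I_\pm$. Write $\nu$ for the law of $z$, and $G=g(\theta_0+z)$. Then $\E[z1\{G\in A\}]$ is proportional to $|A|-|A|=0$. Thus $\nu$ has a bounded, compactly supported density, $\E[z\mid G]=0$, and $G$ is not constant.

\paragraph{The two laws.}
Let $x$ have component $z$ along $\theta$, and let its component orthogonal to $\theta$ be standard Gaussian and independent of everything else.

In the outcome case, let $y=G+\varepsilon$ with independent standard Gaussian noise $\varepsilon$, and let $a$ be a fair coin. Given $a=1$, let $z\sim\nu$. Given $a=0$, let $z\sim\nu$ under the first law, and $z\sim(1+c(G-\E_\nu G))\nu$ under the second, with $c$ small. The targets differ by $c\operatorname{Var}_\nu(G)/2$.

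In the propensity case, let $z\sim\nu$, $\pi(x)=G$ and $y\in\{\pm1\}$. Let $\mu(x)=0$ under the first law, and $\mu(x)=G-\E[G^2]/\E[G]$ under the second. The targets differ by $\operatorname{Var}(G)/\E[G]$.

In each case, B1 holds for a suitable $B$. The pair $w=(a,ay)$ has the same distribution under both laws, and $\E[z\mid w]=0$ under both.

\paragraph{The distance.}
Let $P_*$ be the law under which $w$ has this common distribution and $x\sim N(0,I_p)$ is independent of $w$. Under either of our laws, one observation has likelihood ratio $\rho_w(\ip{\theta}{x})$ with respect to $P_*$. Here $\rho_w$ is the conditional density of $z$ given $w$, divided by $\varphi_1$. It is bounded by $Ce^{C|ay|}$, so $K=\E_*[\rho_w^2]$ is finite. Its Hermite coefficients of degrees $0$ and $1$ are $1$ and $0$.

Let $R$ be the inner product of two independent uniform unit vectors, so that $\E R^{2j}\le(2j-1)!!/p^j$. By Mehler's formula, the divergence of either rotated sample from $P_*^{\otimes n}$ satisfies
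\[
1+\chi^2\le\E(1+KR^2)^n\le\E e^{nKR^2}\le(1-2nK/p)^{-1/2}.
\]
For $p\ge\gamma n$ with $\gamma$ large, both samples are within total variation distance $1/4$ of $P_*^{\otimes n}$. Le Cam's method completes the proof.\qed

\end{document}
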